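\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,xspace}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\descr}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\solo}{\texttt{SoloSMOTE}\xspace}
\newcommand{\casc}{\texttt{CascadeSMOTE}\xspace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf Too Many Digits: The Exact Precision Threshold for Reconstruction from SMOTE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known reconstruction attacks on SMOTE look for aligned synthetic records, and they degrade when few records are released or when a little noise is added. We determine what such a release really discloses. Our starting point is that real data is recorded with finitely many digits. First, \solo recovers the line through the two parents of a \emph{single} synthetic record, and typically the parents themselves, in polynomial time. Second, we establish an exact threshold for the whole release. Suppose that the $d$ features are released with $\beta$ times as many accurate digits as they were recorded with, and join two real records whenever they were interpolated. A connected component with $V$ real and $E$ synthetic records is exposed if $\beta(d-1)E>dV$. If the reverse inequality holds, no attack recovers even one of its records, and we find the exact exponent of the number of guesses needed. The threshold is attained by \casc, which knows neither the pairs nor the weights. It holds in the high-resolution limit, for any rule for choosing pairs, in a range that includes all $d\ge12$ and $\beta\ge1+3/d$.
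\end{abstract}

\section{Introduction}
SMOTE~\cite{smote} creates a synthetic record by choosing a random point between two real ones. Ganev et al.~\cite{ganev} showed that this can be inverted. Their attack, \texttt{ReconSMOTE}, finds lines carrying at least three synthetic records and returns the points where three such lines meet. It needs nine synthetic records around each target, and in their perturbation experiment its recall is at most $0.10$ once the noise reaches $10^{-5}$. A data holder might conclude that a modest or slightly perturbed release cannot be inverted. Deciding whether that is so requires a bound on \emph{all} attacks, together with an attack that meets it.

\descr{Real Data Has Finite Precision.}
Ages are whole years, prices are whole cents, and laboratory values have a few decimals. In suitable units, real records are integer vectors, say in $\{1,\dots,Q\}^d$. Synthetic records are not, and their extra digits carry information about the parents. Suppose that they are released with error at most $\sigma=Q^{1-\beta}$, so that they have $\beta$ times as many accurate digits as the real records.

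\descr{Roadmap.}
Consider the multigraph whose vertices are the real records and whose edges are the synthetic ones. In units of $\log_2Q$ bits, a real record contains $d$ units of information. A synthetic record contains $\beta d$, of which $\beta$ describe its random weight. This suggests assigning to each connected component $C$ the \emph{deficit}
\begin{equation}\label{eq:deficit}
\Delta(C)=d\,|V(C)|-\beta(d-1)\,|E(C)|.
\end{equation}
One would expect such a count to be attained only by a carefully designed code. Our main result is that SMOTE attains it, record by record. For $Q\to\infty$, in a range that includes all $d\ge12$ and $\beta\ge1+3/d$, we prove the following.
\begin{itemize}
\item If $\Delta(C)<0$, then \casc finds the exact line behind every synthetic record of $C$, even under adversarial noise. Every real record of $C$ with two distinct neighbors is reconstructed exactly, with no false positives (Theorem~\ref{thm:casc}).
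\item If $\Delta(C)>0$, then $Q^{\Delta(C)+o(1)}$ guesses are necessary to hit any one record of $C$, and sufficient to hit them all (Theorem~\ref{thm:opt}).
\end{itemize}
Table~\ref{tab:beta} gives an example. We also give a faster attack, \solo, which uses one synthetic record and has a non-asymptotic guarantee for arbitrary integer data (Theorem~\ref{thm:solo}).

\begin{table}[h]
\centering\small
\begin{tabular}{lcccccc}
\toprule
Synthetic records in an acyclic component & 1 & 2 & 3 & 5 & 10 & 15\\
Critical ratio of digits $\beta$ & 2.11 & 1.58 & 1.40 & 1.26 & 1.16 & 1.12\\
\bottomrule
\end{tabular}
\caption{Values of $\beta$ at which $\Delta=0$, for $d=20$. A component containing a cycle is exposed whenever $\beta>1.13$.}
\label{tab:beta}
\end{table}

\descr{Implications.}
\begin{enumerate}
\item Releasing fewer records does not protect those that were used. At high output precision, one synthetic record is enough.
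\item Noise can destroy collinearity and still hide nothing. The relevant scale is the recording unit of the real data.
\item Exposure is collective. Whether a record leaks depends on its whole component, including synthetic records that it did not help generate.
\end{enumerate}

\section{Preliminaries}
\descr{Notation.}
We write $[Q]=\{1,\dots,Q\}$, $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|$ for the distance to the nearest integer. An integer vector is \emph{primitive} if its entries have greatest common divisor one. In asymptotic statements $Q\to\infty$ with all other parameters fixed, and \emph{whp} means with probability $1-o(1)$. Both $f\lesssim g$ and $f=\tO(g)$ mean $|f|\le g\,(\log Q)^{O(1)}$.

\descr{SMOTE.}
The real minority records $x_1,\dots,x_n\in[Q]^d$ are the rows of a table $x$. The generator chooses a loopless multigraph $G$ on $[n]$ with $m$ edges $e=(i_e,j_e)$, and weights $u_e\in[0,1]$. It releases
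\[
y_e=(1-u_e)x_{i_e}+u_ex_{j_e}+\zeta_e,\qquad |\zeta_e|\le\sigma=Q^{1-\beta}.
\]
The error $\zeta_e$ models rounding or deliberate noise. In SMOTE, $i_e$ is uniform, $j_e$ is uniform among its $k$ nearest neighbors, $u_e$ is uniform, and $m=(r-1)n$ for imbalance ratio $r$. We write $\ell_e$ for the line through the two parents of $y_e$, and $G[S]$ for the subgraph formed by an edge set $S$. Two parallel edges count as a cycle.

For a multigraph $F$ with weights $u$, let $A_F(u)$ be the edge-by-vertex matrix whose row $e$ has entries $1-u_e$ and $u_e$ at the two ends of $e$. Weights on a forest or a cycle are \emph{regular} if they lie in $[1/\log Q,\,1-1/\log Q]$ and, for a cycle, $|\det A_F(u)|\ge1/\log Q$. Then $A_F(u)$ has full row rank, with a maximal minor and least singular value $\gtrsim1$. For a forest, this follows by deleting one root column per tree, which leaves a triangular matrix.

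\descr{Geometry of Numbers.}
Let $K\subset\R^D$ be a closed symmetric convex body. Its successive minimum $\mu_i$ is the least $\mu$ for which $\mu K$ contains $i$ linearly independent integer points. We use three classical facts, with constants depending only on $D$.
\begin{itemize}
\item[(G1)] $\vol(K)\prod_i\mu_i$ is bounded above and below by positive constants (Minkowski; see~\cite{cassels}).
\item[(G2)] $|K\cap\Z^D|=O(\prod_i(1+1/\mu_i))$~\cite{henk}. By (G1), this is $O(\vol(K)\prod_{\mu_i>1}\mu_i)$.
\item[(G3)] The polar body $K^\circ$, dilated by $O(1/\mu_D)$, contains a nonzero integer point (Mahler; see~\cite{cassels}).
\end{itemize}
Facts (G1) and (G2) hold for any lattice once the volume is divided by its covolume.

\section{Related Work}
The closest work is that of Ganev et al.~\cite{ganev}. Lautraite et al.~\cite{lautraite} adapt their attack to smaller releases by drawing lines through close pairs of synthetic records, and evaluate it empirically. Neither attack uses the recording grid or comes with a matching lower bound. Attacks on InstaHide~\cite{carlini,huang} also unmix records, relying on image similarity or on high-dimensional Gaussian data. At $\beta=1$, the count~\eqref{eq:deficit} is the one that Sitharam et al.~\cite{sitharam} use for the rigidity of lines through prescribed points, where the graph is known and the coordinates are real.

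The idea that discreteness lets one equation determine several unknowns is not new. Behr and Munk~\cite{behr} characterize when finite-alphabet sources and their weights are identifiable from one noiseless mixture. Real interference alignment~\cite{motahari} and lattice-based regression~\cite{gamarnik} give noise thresholds when the real coefficients are known. \solo adapts the orthogonal lattice method of Nguyen and Stern~\cite{ns}, which was developed further in~\cite{nw}. Related lattice attacks have been applied to secure aggregation~\cite{yu}.

Our main contribution is the exact threshold for many noisy mixtures when both the weights and the mixing graph are unknown. To our knowledge, no such threshold was available for SMOTE or mixup~\cite{mixup}.

\section{Reconstruction Attacks vs. Finite-Precision SMOTE}
\subsection{Adversarial Model}\label{sec:model}
\descr{Assumptions.}
The adversary sees one release $y$ and knows the recording units, $Q$, and $\sigma$. It has no auxiliary records and does not know $G$, $u$, $k$, or $r$.

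\descr{Objectives.}
The adversary seeks exact real records. Our attacks first \emph{resolve} synthetic records, that is, compute $\ell_e$ exactly. A real record with two distinct neighbors in $G$ is the intersection of two such lines. One line suffices if the difference of the parents is primitive, because the parents are then the consecutive integer points of $\ell_e$ on either side of $y_e$. Primitive vectors have density $1/\zeta(d)\approx1-2^{-d}$ in $\Z^d$.

\descr{Data Assumptions.}
Fix a constant $B$.
\begin{assumption}[Spread data]\label{as:x}
Every table $x$ has probability at most $BQ^{-nd}$.
\end{assumption}
\begin{assumption}[Spread weights]\label{as:u}
The graph $G$ may depend arbitrarily on $x$. Given $x$ and $G$, the vector $u$ has density at most $B$.
\end{assumption}
\begin{assumption}[Non-signaling noise; for the lower bound only]\label{as:z}
Either the synthetic records are rounded to $\sigma\Z^d$, or the $\zeta_e$ are i.i.d., independent of $(x,G,u)$, with density at most $B\sigma^{-d}$.
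\end{assumption}
Assumption~\ref{as:x} holds for i.i.d.\ records from any bounded density on a cube, recorded at resolution $1/Q$. Assumption~\ref{as:u} covers SMOTE, its variants that only change the choice of pairs, and mixup with independent weights of bounded density.

For each of the finitely many graphs $G_0$, the law of $(x,u)$ on the event $G=G_0$ is at most $B^2$ times the uniform law. \emph{To prove statements that hold whp, we may therefore fix $G$ and take $x$ and $u$ independent and uniform.} We do so from now on. In particular, the $d$ columns of $x$ are independent. For $d\ge3$ and $\beta>1$, the following hold whp.
\begin{itemize}
\item[(T1)] Every difference $x_i-x_j$, $i\ne j$, has norm at least $Q/\log Q$ and greatest common divisor at most $\log Q$. Hence each $\ell_e$ has at most $1+\log^2Q$ points in $[Q]^d$. Any four records are affinely independent.
\item[(T2)] On each forest and cycle in $G$ the weights are regular, both before and after rounding to $Q^{-\beta}\Z$.
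\item[(T3)] No noiseless synthetic record is within $3\sigma$ of $\Z^d$.
\end{itemize}
Indeed, an integer $g\le Q$ divides a given difference with probability at most $(2/g)^d$, and (T3) fails with probability $O(\sigma)+o(1)$. The other conditions exclude shrinking neighborhoods of zero sets of nonzero polynomials.

\subsection{Single-Record Attack}
Algorithm~\ref{alg:solo} looks for small integer equations that one synthetic record nearly satisfies. Superscripts denote coordinates.

\begin{algorithm}[h]
\small
\caption{\solo}\label{alg:solo}
\begin{algorithmic}[1]
\Require One synthetic record $y$; bounds $Q$, $\sigma$
\State Choose a coordinate $i$ with $\|y^i\|>\sigma$
\For{$j\ne i$}
\State Find integers $|a_j|\le Q$, $1\le b_j\le Q$, and $c_j$ with $|a_jy^i+b_jy^j-c_j|\le2Q\sigma$
\EndFor
\State \Return the line $\{z: a_jz^i+b_jz^j=c_j\text{ for all }j\ne i\}$
\end{algorithmic}
\end{algorithm}

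\descr{Complexity.}
The attack solves $d-1$ integer programs in three variables. By~\cite{lenstra}, it runs in time polynomial in the bit length of its input.

\descr{Accuracy Analysis.}
Part (a) below needs no assumption on the distribution of the data.

\begin{theorem}[One record suffices]\label{thm:solo}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Let $z,v\in\Z^d$ with $0<|v|\le Q$, let $u\in[0,1]$ have density at most $B$, and let $|y-z-uv|\le\sigma$. Then \solo returns the line $z+\R v$ with probability at least $1-16B\sigma Q^3$.
\item[(b)] Under Assumptions~\ref{as:x}--\ref{as:u}, if $\beta>2d/(d-1)$, then whp every synthetic record can be resolved on its own in time polynomial in $\log Q$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By a union bound, with the stated probability $\|gu\|>4Q\sigma$ for all integers $1\le g\le2Q^2$. Assume this, so that also $4Q\sigma<1/2$. Then $\|y^i\|>\sigma$ exactly when $v^i\ne0$. Each integer program is feasible, with $(a_j,b_j)=\pm(v^j,-v^i)$. Any solution satisfies $|g_0+g_1u|\le4Q\sigma$, where
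\[
g_0=a_jz^i+b_jz^j-c_j,\qquad g_1=a_jv^i+b_jv^j,\qquad |g_1|\le2Q^2.
\]
Hence $g_1=0$, and then $g_0=0$. The $d-1$ equations therefore hold on the line, and they are independent.

(b) Let the parents be $z$ and $z+v$, and put $W=Q^{1/(d-1)}$. For primitive $w$ with $|w|\le Q$, the lattice $w^\perp\cap\Z^d$ has covolume at least $|w|$ and has $d-1$ independent vectors in $[-Q,Q]^d$. By (G2), $\Pr\{w\cdot v=0\}=O(1/(Q|w|))$. Summing over $w$ shows that whp $v^\perp\cap\Z^d$ has no nonzero vector shorter than $W/\log Q$. Its covolume is $O(Q)$, so by (G1) it has $d-1$ independent vectors of length $\tO(W)$.

Taking $c=w\cdot z$, these give $d-1$ independent vectors of length $\tO(W)$ in the lattice
\[
\{(w,(w\cdot y-c)/\sigma):w\in\Z^d,\ c\in\Z\}.
\]
The first $d-1$ vectors of an LLL-reduced basis thus have length $\tO(W)$~\cite{lll}. Each satisfies $|g_0+g_1u|\lesssim\sigma W$, with $g_0=w\cdot z-c$ and $g_1=w\cdot v=\tO(QW)$. The probability that such an inequality has a solution with $g_1\neq0$ is $\tO(\sigma QW^2)=o(1)$. So whp $g_1=g_0=0$, and we again have $d-1$ independent equations for the line.
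\end{proof}

\descr{Remarks.}
Features in $[0,1]$ recorded to two decimals have $Q=100$. A double-precision release has $\sigma\le10^{-12}$ in these units. Thus each SMOTE record is resolved except with probability $1.6\cdot10^{-5}$, whatever the dataset, provided that its parents differ.

\subsection{Cascade Attack}
At lower precision, several synthetic records must be combined. A tree with $s$ edges has negative deficit exactly when $\beta>\beta_s$, where
\[
\beta_s=\frac{d}{d-1}\cdot\frac{s+1}{s}.
\]
Our main results assume that
\begin{equation}\label{eq:range}
d\ge6\qquad\text{and}\qquad\beta>\beta_{d-5}=1+\frac{2d-5}{(d-1)(d-5)}.
\end{equation}
This holds whenever $d\ge12$ and $\beta\ge1+3/d$. Let $t\le d-5$ be the least positive integer with $\beta>\beta_t$. Then $\Delta(C)<0$ if and only if $C$ contains a cycle or has at least $t$ edges.

A \emph{pattern} on a set $S$ of synthetic records is a tree or cycle $F$ with edge set $S$. It is a guess at how these records share parents, and its deficit is defined by~\eqref{eq:deficit}. A \emph{fit} of $F$ consists of regular weights $u'\in(Q^{-\beta}\Z)^S$ and a table $x'$, with a row in $[Q]^d$ for each vertex of $F$, such that
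\[
|A_F(u')x'-y_S|\le2\sigma.
\]
The fit is \emph{faithful} if it places both ends of every $e\in S$ on $\ell_e$. The two ends are distinct by (T3), so a faithful fit resolves $S$. By (T2), every tree and cycle of $G$ has a fit, obtained by rounding the true weights.

\begin{algorithm}[h]
\small
\caption{\casc}\label{alg:casc}
\begin{algorithmic}[1]
\Require Release $y$; parameters $Q$, $\beta$
\State Decrease $\beta$ if necessary, so that $\beta_t<\beta\le4$ and $\beta t<d$; set $\sigma=Q^{1-\beta}$
\For{each pattern $F$: first the cycles of length $2,\dots,t$ in order, then the trees with $t$ edges}
\If{all edges of $F$ are unresolved and $F$ has a fit}
\State Resolve these edges using the fit
\While{some unresolved $e$ has a one-edge fit with an end on a resolved line}
\State Resolve $e$ using that fit
\EndWhile
\EndIf
\EndFor
\State \Return the resolved lines, and the points that lie on two different ones
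\end{algorithmic}
\end{algorithm}

\descr{Complexity.}
Once $F$ and $u'$ are fixed, the columns of $x'$ can be searched separately. Exhaustive search takes $d\,(mQ)^{O(t)}$ operations.

\descr{Accuracy Analysis.}
The difficulty is to exclude false fits, including those whose pattern differs from the true graph. Appendix~\ref{app} proves the next two propositions. In each, the event depends only on $(x,u)$, and the conclusion holds simultaneously for all errors of size at most $\sigma$.

\begin{proposition}[No false fits]\label{prop:fit}
Let $F$ be a pattern on $S$ with $\Delta(F)<0$. Suppose that $s=|S|\le d-5$, $\beta s<d$, and $\beta\le4$. If $G[S]$ is a forest, or if $G[S]$ and $F$ are both cycles, then whp every fit of $F$ is faithful.
\end{proposition}

\begin{proposition}[No false extensions]\label{prop:ext}
Let $d\ge5$ and $d/(d-1)<\beta\le4$. Whp, for all edges $e,f$, every one-edge fit on $\{e\}$ with an end on $\ell_f$ is faithful.
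\end{proposition}

\begin{theorem}[Negative deficit means exposure]\label{thm:casc}
Under Assumptions~\ref{as:x}--\ref{as:u} and~\eqref{eq:range}, whp \casc resolves every edge of every component with $\Delta(C)<0$, and returns no false line. It returns every record of such a component that has two distinct neighbors, and every point that it returns is a real record.
\end{theorem}
\begin{proof}
Line 1 is possible because $t\beta_t<d$ and $\beta_t<4$, and it only enlarges the allowed error. We claim that after each pass of the outer loop, all resolved lines are correct and the resolved edges form a union of components of $G$. We use induction.

Every true cycle has a fit. So when cycles of length $s$ are tested, no shorter cycle of $G$ is unresolved, and any $s$ unresolved edges form either a forest or a cycle. Likewise, when trees are tested, any $t$ unresolved edges form a forest. Proposition~\ref{prop:fit} thus applies to every fit accepted in line 3, and Proposition~\ref{prop:ext} to every fit accepted in line 5. An edge adjacent to a resolved edge has a fit with an end at their common parent. Hence the inner loop stops only at a union of components, which proves the claim.

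A component with negative deficit contains a cycle of length at most $t$ or a tree with $t$ edges, so it is resolved. By (T1), two different lines $\ell_e,\ell_f$ meet only if $e$ and $f$ share a parent, and then they meet at that parent.
\end{proof}

\descr{Remarks.}
In SMOTE, a record selected at least $t$ times as $i_e$ lies in a component with negative deficit. The expected fraction of records in such components is therefore at least $\Pr\{\mathrm{Binom}((r-1)n,1/n)\ge t\}$, for every $k$. For $t=1$, this is at least $1-e^{-(r-1)}$.

\section{No Attack Does Better}
We now show that a positive deficit measures exactly how much remains hidden. The same exponent governs guessing one record and guessing all the records of its component.

\begin{theorem}[Exact cost of reconstruction]\label{thm:opt}
Suppose that Assumptions~\ref{as:x}--\ref{as:z} and~\eqref{eq:range} hold, and let $\gamma>0$.
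\begin{itemize}
\item[(a)] Any attack that outputs at most $Q^\gamma$ points, whatever its running time, whp outputs no record of any component with $\Delta(C)>\gamma$.
\item[(b)] Some attack outputs at most $Q^\gamma$ points that whp include every record of every component with $\Delta(C)<\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $G$, a component $C$ with $\Delta(C)>\gamma$, and a vertex $i$ of $C$. Then $C$ is a tree, with $s$ edges say. Condition on the attack's coins and on everything outside $C$, all of which is independent of $C$. If $s=0$, the success probability is at most $Q^{\gamma-d}=o(1)$. Otherwise $\beta<\beta_s<4$, so Proposition~\ref{prop:ext} applies.

We turn each guess for $x_i$ into guesses for the whole table $x_C$. Root $C$ at $i$. Given a candidate for a vertex and an edge to one of its children, find one fit of that edge with an end at the candidate. Use the points of $[Q]^d$ on its line as candidates for the child, abandoning the branch if there is no such line or it has more than $1+\log^2Q$ such points. Each guess produces $\tO(1)$ tables. By Proposition~\ref{prop:ext} and (T1)--(T3), whp the correct guess produces $x_C$. It thus suffices to bound the probability that $x_C$ belongs to a list $L(y)$ of $\tO(Q^\gamma)$ tables, each satisfying (T1).

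Let $\lambda$ be counting measure on $(\sigma\Z)^{ds}$ in the case of rounding, and $\sigma^{-ds}$ times Lebesgue measure otherwise. The possible releases from $C$ have $\lambda$-measure $O(Q^{\beta ds})$. Given a table satisfying (T1), each $y_e$ confines $u_e$ to an interval of length $\tO(Q^{-\beta})$. So the release has conditional $\lambda$-density $f(y\mid x_C)\lesssim Q^{-\beta s}$, and
\[
\Pr\{x_C\in L(y)\}=\int\sum_{z\in L(y)}Q^{-d(s+1)}f(y\mid z)\,d\lambda(y)
\lesssim Q^{\gamma-d(s+1)-\beta s+\beta ds}=Q^{\gamma-\Delta(C)}.
\]
This tends to zero even with the logarithmic factors.

(b) For components with negative deficit, list the points of $[Q]^d$ on the lines from Theorem~\ref{thm:casc}. Isolated vertices matter only if $\gamma>d$, when we can list all of $[Q]^d$. There remain trees $C$ with $1\le s<t$ edges and $0\le\Delta(C)<\gamma$. For these we guess the missing digits of the release.

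Since $\Delta(C)=(\beta_s-\beta)(d-1)s$, we can choose $\beta'\in(\beta_s,4]$ and $\gamma'$ with
\[
\beta's<d,\qquad(\beta'-\beta)(d-1)s<\gamma'<\gamma.
\]
Let $\sigma'=Q^{1-\beta'}$. For each set $S$ of $s$ synthetic records, draw $\lceil Q^{\gamma'}\rceil$ arrays $\tilde y$ uniformly within distance $3\sigma$ of $y_S$. For each array, keep one fit of a tree at precision $\beta'$, if there is one. List the points of $[Q]^d$ on its lines, with the same cap as in (a). The list has size $\tO(Q^{\gamma'})$.

Take $S=E(C)$. Call weights $\tilde u$ \emph{good} if, at precision $\beta'$, the pair $(x,\tilde u)$ satisfies (T1)--(T3) and the conclusion of Proposition~\ref{prop:fit} for all trees on $S$. Let $\tilde u$ be uniform in the cube of radius $Q^{-\beta}$ around $u$. Its law is within $o(1)$ of uniform in total variation. By Markov's inequality, whp at least half of this cube is good.

By (T1), the cube then contains $\gtrsim(\sigma/\sigma')^s$ good points whose images $A_C(\tilde u)x_C$ are more than $2\sigma'$ apart. The cubes of radius $\sigma'$ around these images are disjoint and lie within $3\sigma$ of $y_S$. Any draw that lands in one of them resolves $C$. Each draw does so with probability $\gtrsim(\sigma'/\sigma)^{(d-1)s}=Q^{-(\beta'-\beta)(d-1)s}$, so whp some draw succeeds.
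\end{proof}

\section{Conclusion}
In the range~\eqref{eq:range}, exact reconstruction from SMOTE is governed by one number per component. The release leaves each record with $(\max\{0,\Delta(C)\}+o(1))\log_2Q$ bits to be guessed. Keeping the pairs secret does not change this number, since the attacks do not know $G$ and the lower bound allows it to be known.

\descr{Limitations and Future Work.}
Theorems~\ref{thm:casc} and~\ref{thm:opt} are asymptotic in $Q$, with $n$ and $m$ fixed, and we report no experiments. They do not determine the threshold for $d\le5$ or for $\beta\le\beta_{d-5}$. In particular, they do not cover rounding back to the recording grid ($\beta=1$). \casc is polynomial in $Q$ for fixed $t$, and we do not know whether its threshold can be reached in time polynomial in $\log Q$ when $t>1$. Both attacks need the release in known units. Finally, a positive deficit rules out exact reconstruction only. It gives no guarantee against approximate reconstruction or membership inference.

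{\small
\begin{thebibliography}{99}
\bibitem{behr} M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{carlini} N. Carlini et al. Is private learning possible with instance encoding? In \emph{IEEE S\&P}, 2021.
\bibitem{cassels} J. W. S. Cassels. \emph{An Introduction to the Geometry of Numbers}, Chapter VIII. Springer, 1959.
\bibitem{smote} N. Chawla, K. Bowyer, L. Hall, and W. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. \emph{JAIR}, 2002.
\bibitem{gamarnik} D. Gamarnik, E. K{\i}z{\i}lda\u{g}, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.
\bibitem{ganev} G. Ganev, R. Nazari, R. Davison, A. Dizche, X. Wu, R. Abbey, J. Silva, and E. De Cristofaro. SMOTE and mirrors: Exposing privacy leakage from synthetic minority oversampling. In \emph{ICLR}, 2026.
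\bibitem{henk} M. Henk. Successive minima and lattice points. \emph{Rend. Circ. Mat. Palermo Suppl.}, 2002.
\bibitem{huang} B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, and D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877, 2020.
\bibitem{lautraite} H. Lautraite, T. Allard, A.-S. Charest, J.-F. Rajotte, and S. Gambs. Neighborhood watch: Privacy risks in seeded local combination synthetic data. arXiv:2608.27037, 2026.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 1982.
\bibitem{lenstra} H. W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 1983.
\bibitem{motahari} A. Motahari, S. Oveis-Gharan, M. Maddah-Ali, and A. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. \emph{IEEE Trans. Inf. Theory}, 2014.
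\bibitem{ns} P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In \emph{CRYPTO}, 1999.
\bibitem{nw} L. Notarnicola and G. Wiese. The hidden lattice problem. arXiv:2111.05436, 2021.
\bibitem{sitharam} M. Sitharam, M. Tarifi, and M. Wang. Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109, 2016.
\bibitem{yu} W. Yu, C. Ji, J. Bjerva, and Q. Li. When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476, 2026.
\bibitem{mixup} H. Zhang, M. Cisse, Y. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. In \emph{ICLR}, 2018.
\end{thebibliography}}

\appendix
\section{Ruling Out False Fits}\label{app}
Throughout, $1<\beta\le4$. Let $A=A_{G[S]}(u)$ be the true $s\times h$ matrix, and let $A'=A_F(u')$ be the guessed $s\times h'$ matrix. In a fit, corresponding columns $\xi$ of $x$ and $\xi'$ of $x'$ satisfy
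\begin{equation}\label{eq:col}
(\xi,\xi')\in[Q]^h\times[Q]^{h'},\qquad|A\xi-A'\xi'|\le3\sigma.
\end{equation}
If a fraction $p$ of all $\xi\in[Q]^h$ has such a partner, then a fit with weights $u'$ exists with probability at most $p^d$. We take a union bound over $u'$.

A volume estimate for $p$ would give exactly $Q^{\Delta(F)}$. However, $p$ is much larger for those $u'$ that satisfy an approximate integer relation with $u$. Lemma~\ref{lem:low} shows that the most extreme of these give faithful fits, and Lemmas~\ref{lem:res} and~\ref{lem:count} count the others.

\subsection{Low Rank Forces the True Lines}
\begin{lemma}\label{lem:low}
Whp over $u$, the following holds for all $F$ and $u'$, even if $A$ is padded with zero columns for further records. Let $Z$ be a set of solutions of~\eqref{eq:col} whose span has dimension at most $h$, and let its projection to $[Q]^h$ have density $p$. Then either $p\lesssim Q^{-\beta/4}$, or every pair $(x,x')$ with all its columns in $Z$ is faithful.
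\end{lemma}
\begin{proof}
By a union bound, whp
\begin{equation}\label{eq:dio}
\|gu_e\|\ge1/(g\log^2Q)\qquad\text{for all }e\text{ and all integers }1\le g\le Q^3.
\end{equation}
We may assume $p\ge2/Q$, since $\beta\le4$. The projection then lies in no hyperplane. So there is a rational matrix $M$ with $\xi'=M\xi$ on $Z$.

Let $\mathbf e_i$ be the $i$th unit vector, and let $q_i$ be the least common denominator of $M\mathbf e_i$. Some line in direction $\mathbf e_i$ contains at least $pQ$ projected points, and the gaps between them are multiples of $q_i$. The two extreme points are thus at a distance between $q_ipQ/2$ and $Q$. Subtracting the corresponding solutions gives
\begin{equation}\label{eq:height}
q_i\le2/p,\qquad|q_iM\mathbf e_i|\le2/p,\qquad|q_i(A-A'M)\mathbf e_i|\le12Q^{-\beta}/p.
\end{equation}
Fix $e\in S$. Put $j=j_e$ and $a(\tau)=(1-\tau)\mathbf e_{i_e}+\tau\mathbf e_j$. Let $M_0,M_1$ be the rows of $M$ for the ends of $e$ in $F$. The numbers $b_i=q_iM_{0,i}$ and $w_i=q_i(M_{1,i}-M_{0,i})$ are integers of size $O(1/p)$, and by~\eqref{eq:height},
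\[
q_ia_i(u_e)=b_i+u'_ew_i+O(Q^{-\beta}/p)\qquad\text{for every }i.
\]
If $w_j=0$, the case $i=j$ and~\eqref{eq:dio} give $p\lesssim Q^{-\beta/2}$. Otherwise we eliminate $u'_e$. The affine functions
\[
\phi_i(\tau)=w_j\,(q_ia_i(\tau)-b_i)-w_i\,(q_j\tau-b_j)
\]
have integer coefficients of size $O(p^{-2})$, and $\phi_i(u_e)=O(Q^{-\beta}p^{-2})$. If some $\phi_i$ is not identically zero, then $|\phi_i(u_e)|\gtrsim p^2$ by~\eqref{eq:dio}, so $p\lesssim Q^{-\beta/4}$.

If all the $\phi_i$ vanish, substituting $\tau_0=b_j/q_j$ and $\tau_1=(b_j+w_j)/q_j$ gives $M_0=a(\tau_0)$ and $M_1=a(\tau_1)$. Since $x'=Mx$, both ends of $e$ lie on $\ell_e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Use the $h\le4$ records that are parents of $e$ or $f$. By (T1), every point of $\ell_f\cap[Q]^d$ is $b^\top x$ for some $b$ in a fixed set of $\tO(1)$ rational vectors. Fix $b$ and a regular weight $u'$, where by symmetry the end on $\ell_f$ has coefficient $1-u'$. The body
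\[
\{(\xi,\eta)\in[-Q,Q]^{h+1}:\ |A\xi-(1-u')\,b\cdot\xi-u'\eta|\le3\sigma\}
\]
has volume $\tO(Q^h\sigma)$. Let $Z$ consist of the solutions of~\eqref{eq:col} with $\xi'=(b\cdot\xi,\eta)$, and let $p$ be the density of its projection. If the integer points of the body span $\R^{h+1}$, then $p\lesssim\sigma$ by (G2). Otherwise Lemma~\ref{lem:low} applies to $Z$. Summing over $b$ and $u'$, an unfaithful fit has probability
\[
\lesssim Q^\beta\,(\sigma^d+Q^{-\beta d/4})=Q^{d-\beta(d-1)}+Q^{-\beta(d-4)/4},
\]
and both exponents are negative.
\end{proof}

\subsection{Counting Approximate Relations}
Let $A$ be the matrix of a forest in $G$, and let $S_0$ be a subset of its edges. A nonzero integer vector $c$ is a \emph{$(\Theta,\eps,S_0)$-resonance} if $|A^\top\theta-c|\le\eps$ for some real $\theta$ with $|\theta_e|\le\Theta$ on $S_0$ and $|\theta_e|\le1$ elsewhere.

\begin{lemma}\label{lem:res}
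Whp over $u$, for every forest in $G$, every $S_0$, and all $1\le\Theta\le Q^5$ and $Q^{-5}\le\eps\le1$, the number of resonances is $\tO(\Theta^{|S_0|}\eps)$. In particular, there are none unless $\Theta^{|S_0|}\eps\gtrsim1$.
\end{lemma}
\begin{proof}
It suffices to bound the expected number on the event that the weights are regular. Markov's inequality over dyadic $\Theta$ and $\eps$ then costs only logarithmic factors. The admissible vectors $A^\top\theta$ are covered by $O(\Theta^{|S_0|})$ unit cubes. We may therefore assume that $\eps$ is smaller than a suitable negative power of $\log Q$.

Given a resonance, repeatedly delete the edge $e$ at a leaf $i$ with $c_i=0$. This edge has $\theta_e=\tO(\eps)$, so the error stays $\tO(\eps)$. Any isolated vertex $i$ has $c_i=\tO(\eps)$, and hence $c_i=0$. Since $c\ne0$, the process stops at a forest with a leaf $i$ for which $c_i\ne0$. There are $O(1)$ choices for this forest and leaf, so fix one. Let $e=ij$ be the edge at $i$, with coefficient $a$ at $i$, and condition on the other weights.

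We first count the candidates for $c$. We have $\theta_e=c_i/a+\tO(\eps)$. So $c_i$ takes $O(\Theta)$ values if $e\in S_0$, and $O(1)$ values otherwise. Given $c_i$, the edge $e$ contributes $\tO(|c_i|)$ to coordinate $j$, whatever $a$ is. Covering by unit cubes leaves $\tO(|c_i|\,\Theta^{|S_0\setminus\{e\}|})$ candidates, in a set that does not depend on $a$.

Next, consider the tree containing $j$ after $e$ is removed. Let $z$ be the kernel vector of its matrix, normalized by $z_j=1$ and extended by zeros. Then $|z|\lesssim1$ and $z$ does not depend on $a$. A resonance satisfies
\[
z\cdot c=(1-a)\theta_e+\tO(\eps)=c_i(1-a)/a+\tO(\eps).
\]
For a fixed candidate, this has probability $\tO(\eps/|c_i|)$ over $a$. Summing over the candidates gives $\tO(\Theta^{|S_0|}\eps)$.
\end{proof}

From now on, assume the hypotheses of Proposition~\ref{prop:fit}. Thus $h'=s+1$ if $F$ is a tree, and $h'=s\ge2$ if $F$ is a cycle. Define
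\[
K(u')=\{(\xi,\xi')\in[-Q,Q]^{h+h'}:\ |A\xi-A'\xi'|\le3\sigma\},\qquad T=Q^{\beta s/h'-1},
\]
and let $\mu(u')$ be the largest successive minimum of $K(u')$.

\begin{lemma}\label{lem:count}
Whp over $u$, for all $0<R\le T$, the number of regular $u'\in(Q^{-\beta}\Z)^S$ with $\mu(u')>T/R$ is $\tO(QT\,R^{sh'+1})$. It is zero unless $R\gtrsim1$.
\end{lemma}
\begin{proof}
Put $\Theta=R/(\sigma T)$ and $\eps=R/(QT)$, so that $\Theta=\eps Q^\beta$ and $\eps\le1/Q$. The polar of $K(u')$ is the symmetric convex hull of the unit vectors divided by $Q$ and the rows of $(A,-A')$ divided by $3\sigma$. If $\mu(u')>T/R$, then (G3) gives an integer pair $(c,c')\ne0$ and a real vector $\theta$ with
\begin{equation}\label{eq:dual}
|\theta|\lesssim\Theta,\qquad|A^\top\theta-c|\lesssim\eps,\qquad|A'^\top\theta-c'|\lesssim\eps.
\end{equation}
By regularity, $c$ determines $\theta$ up to $\tO(\eps)$. In particular $c\ne0$, since otherwise $c'=0$ too. Hence $\Theta\gtrsim1$, which puts $\Theta$ and $\eps$, enlarged by logarithmic factors, in the range of Lemma~\ref{lem:res}. We may also fix one $\theta$ for each $c$, depending on $u$ but not on $u'$.

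Fix $c$, and so $\theta$. Suppose first that $F$ is a tree. Sum the coordinates of $A'^\top\theta$ over one side of an edge $e$. As every row of $A'$ sums to one, \eqref{eq:dual} shows that $\theta$ determines $u'_e\theta_e$ modulo $1$, up to $\tO(\eps)$. This confines $u'_e$ to $O(1+|\theta_e|)$ intervals of length $\tO(\eps/|\theta_e|)$, where $\eps/|\theta_e|\gtrsim Q^{-\beta}$. Together with the trivial bound, the number of values of $u'_e$ is
\begin{equation}\label{eq:edge}
\lesssim\frac{Q^\beta\eps}{\min\{1,|\theta_e|+\eps\}}.
\end{equation}
If $F$ is a cycle, first choose one weight in $O(Q^\beta)$ ways. Then~\eqref{eq:edge} holds for each edge of the remaining path. There are three cases.

\emph{Case 1: $F$ is a tree, so $G[S]$ is a forest.} The definitions give
\[
\Theta^s\eps=R^{s+1},\qquad Q^{\beta s}\eps^s=QT\,R^s.
\]
By Lemma~\ref{lem:res}, $R\gtrsim1$. Group the vectors $c$ by $S_0=\{e:|\theta_e|>1\}$, and write $|S_0|=s-i$. By Lemma~\ref{lem:res} and~\eqref{eq:edge}, a group accounts for
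\[
\lesssim(\Theta^{s-i}\eps)\,Q^{\beta s}\eps^{s-i}=QT\,R^{2s+1}(\Theta\eps)^{-i}
\]
weight vectors. For $i=0$ this suffices, as $2s+1\le sh'+1$. For $i\ge1$, the group is empty unless $\Theta^{s-i}\eps\gtrsim1$, that is, $\Theta^i\lesssim R^{s+1}$. In that case
\[
(\Theta\eps)^{-i}=\Theta^{i(s-1)}R^{-i(s+1)}\lesssim R^{(s+1)(s-2)}.
\]
The total exponent of $R$ is $s^2+s-1\le sh'+1$.

\emph{Case 2: $F$ is a cycle and $G[S]$ is a forest.} Now $QT=Q^\beta$, $\Theta=R$, and $\eps=RQ^{-\beta}$. So $R\gtrsim1$, and Lemma~\ref{lem:res} forces $Q^\beta\lesssim R^{s+1}$. The number of all weight vectors is then $O(Q^{\beta s})\lesssim QT\,R^{s^2-1}$.

\emph{Case 3: both are cycles.} The parameters are as in Case 2, and there are $\tO(R^s)$ vectors $c$. Deleting any edge $e$ of the true cycle makes $c$ a resonance of the remaining path, with error $\tO(|\theta_e|+\eps)$. Lemma~\ref{lem:res} therefore gives $\min\{1,|\theta_e|+\eps\}\gtrsim R^{-(s-1)}$, so~\eqref{eq:edge} is $\tO(R^s)$. The total is $\lesssim R^s\,Q^\beta R^{s(s-1)}=QT\,R^{s^2}$.
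\end{proof}

\subsection{The Union Bound}
\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Fix $u$ satisfying Lemmas~\ref{lem:low} and~\ref{lem:count}. For each regular $u'$, let $p$ be the fraction of $\xi$ with a partner in~\eqref{eq:col}, and let $j$ be the number of successive minima of $K(u')$ that exceed $1$. The integer points of $K(u')$ span a space of dimension $h+h'-j$.

Since $A'$ has an $s\times s$ minor $\gtrsim1$, we have $\vol K(u')\lesssim Q^{h+h'-s}\sigma^s=Q^hT^{-h'}$. By (G2),
\begin{equation}\label{eq:p}
p\lesssim T^{-h'}\mu(u')^j.
\end{equation}
When $j\ge1$, group the $u'$ by the value $R\in\{T,T/2,T/4,\dots\}$ with $T/R<\mu(u')\le2T/R$. By Lemma~\ref{lem:count}, only $O(\log Q)$ groups are nonempty, and they all have $R\gtrsim1$. From $d\ge s+5$ and $h'\ge\max\{s,2\}$ we get
\begin{equation}\label{eq:exp}
d(h'-1)\ge sh'+1,\qquad(d-\tfrac92)\,h'\ge sh'+1.
\end{equation}
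We now sum $p^d$ over the $u'$ that could give an unfaithful fit.
\begin{itemize}
\item If $j=0$, the sum is $\lesssim Q^{\beta s}T^{-dh'}=Q^{\Delta(F)}$.
\item If $0<j<h'$, then~\eqref{eq:p} gives $p\lesssim T^{-1}R^{-(h'-1)}$. By Lemma~\ref{lem:count} and~\eqref{eq:exp}, each group contributes $\lesssim QT^{1-d}=Q^{\Delta(F)/h'}$.
\item If $j=h'$, then~\eqref{eq:p} gives $p\lesssim R^{-h'}$. By Lemma~\ref{lem:low}, an unfaithful fit also requires $p\lesssim Q^{-\beta/4}$. Hence
\[
p^d=p^{9/2}\,p^{d-9/2}\lesssim Q^{-9\beta/8}R^{-(d-9/2)h'}.
\]
By Lemma~\ref{lem:count}, \eqref{eq:exp}, and $QT\le Q^\beta$, each group contributes $\lesssim Q^{-\beta/8}$.
\item If $j>h'$, the admissible $\xi$ lie in a hyperplane, so $p\le1/Q$. The sum is $O(Q^{\beta s-d})$.
\end{itemize}
All four exponents are negative. Hence whp no unfaithful fit exists.
\end{proof}
\end{document}
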